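# Solving monotone variational inequalities in Banach spaces by evaluating the operator only at sparse points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be the closed convex hull of a bounded set $V$ in a separable, smooth, 2-uniformly convex Banach space, and suppose that each point of $C$ can be sampled from $V$ without bias. We show that a monotone variational inequality on $C$ can be solved at the extragradient rate while the operator is evaluated only at averages of at most $k$ points of $V$. If the operator is monotone and $\nu$-Hölder within distance $\operatorname{diam}C$ of $C$, then $N$ steps of a subgradient extragradient method give an expected dual gap $O(N^{-(1+\nu)/2}+k^{-\nu})$, with no dependence on the dimension. No method can improve the term $k^{-\nu}$ in $\ell_p$ for $1<p\le1+\nu$. For Lipschitz operators, $O(1/\varepsilon)$ evaluations at averages of $O(1/\varepsilon)$ points give an $\varepsilon$-solution that is an average of $O(1/\varepsilon^2)$ points. Both sparsity orders are optimal in every infinite-dimensional space of this class. For Lipschitz operators in uniformly smooth spaces, a Halpern version with growing $k$ converges strongly in mean square. The main tool is an inequality of Maurey type for nonlinear monotone operators.

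**Keywords:** Subgradient extragradient method, Halpern method, monotone mapping, variational inequality, sparse approximation, Maurey's lemma.

**2020 MSC:** 47H05, 47J25, 65K15, 46B09, 90C60.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and write $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$. Given a nonempty closed convex set $C\subset E$ and a mapping $A:C\to E^*$, the variational inequality problem asks for $u\in C$ such that
$$\langle v-u,Au\rangle\ge0,\qquad\forall v\in C. \tag{1.1}$$
Its solution set is written $VI(C,A)$. We call $A$

- (i) monotone if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y$ in its domain;
- (ii) $\nu$-Hölder with constant $H$, where $0<\nu\le1$, if $\|Ax-Ay\|\le H\|x-y\|^\nu$ for all such $x,y$;
- (iii) $L$-Lipschitz if (ii) holds with $\nu=1$ and $H=L$.

For bounded $C$, the accuracy of $x\in C$ is measured by the gap and the dual gap,
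$$\Gamma(x)=\sup_{v\in C}\langle x-v,Ax\rangle,\qquad G(x)=\sup_{v\in C}\langle x-v,Av\rangle .$$
If $A$ is monotone, then $0\le G\le\Gamma$.

The extragradient method of Korpelevich [14] projects onto $C$ twice per step. Censor, Gibali and Reich [8] replaced one projection by a projection onto a half-space, and Kraikaew and Saejung [15] added a Halpern step to obtain strong convergence. Liu [17] carried this scheme to Banach spaces. In the notation of Section 2, it reads
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\ T_n=\{w\in E:\langle w-y_n,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\},\\ w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n),\\ x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n).\end{cases}\tag{1.2}$$

**Theorem 1.1** ([17]). *Let $E$ be uniformly smooth and 2-uniformly convex with constant $c_1$. Let $A:E\to E^*$ be monotone and $L$-Lipschitz, with $VI(C,A)\ne\emptyset$. If $0<\inf\lambda_n\le\sup\lambda_n<c_1/L$, $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to\Pi_{VI(C,A)}x_0$.*

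These methods make a step cheaper by simplifying the projections. The other cost of a step is the evaluation of $A$. Often $C$ is the hull of a set $V$ of simple points, such as unit vectors or matrices of rank one, and $A$ is much cheaper to evaluate at a combination of a few of them. We call a convex combination of at most $k$ points of $V$ a *$k$-sparse point*. For instance, a $d\times d$ matrix is applied to a $k$-sparse point of the simplex in $O(dk)$ operations.

A natural plan is to replace each iterate by the average of $k$ random points of $V$, as in Maurey's lemma [22]; see also [5]. Outside Hilbert spaces this approximation is poor. In $\ell_p$, $1<p<2$, its error can be of order $k^{-(1-1/p)}$. In $\ell_1^d$ the error can stay of order one until $k$ is comparable with $d$.

Better results are known for special operators. Matrix games have $\varepsilon$-optimal strategies with $O(\varepsilon^{-2}\ln d)$ nonzero entries [2, 16], and they can be solved by evaluations at single vertices [11]. Ben-Tal and Nemirovski [6] extended such randomization to polynomial saddle functions, for which unbiased estimates of the gradient exist. Suggala and Netrapalli [25] used $O(1/\varepsilon)$ rounds of $O(1/\varepsilon)$ samples for smooth games, with constants that depend on the dimension.

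The closest work is that of González, Guzmán and Paquette [10] on differentially private saddle point problems over simplices. They bound the bias of a sampled gradient by $O(k^{-1/2})$, or by $O(k^{-1})$ under second-order smoothness, and carry it as an additive error in mirror descent. For a Lipschitz gradient this calls for $k$ of order $\varepsilon^{-2}$.

This leaves the following problems for general monotone operators.

- (P1) Does (1.1) have sparse approximate solutions at a rate better than approximation in norm allows?
- (P2) How large must $k$ be if $A$ may be evaluated only at $k$-sparse points?
- (P3) Do the rate of the extragradient method and the strong convergence of (1.2) survive this restriction?

We treat these problems for bounded $V$ in separable, smooth, 2-uniformly convex spaces. The algorithm also needs a way to sample each point of $C$ from $V$. Put $D=\operatorname{diam}C$.

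The basic result is Theorem 3.4. Suppose that $A$ is monotone and $\nu$-Hölder within distance $D$ of $C$. Then the value of $A$ at an average of $k$ samples is as accurate as if the sampling error were of order $Dk^{-\nu/(1+\nu)}$, however large that error really is. For Lipschitz operators this is the Hilbert space order $Dk^{-1/2}$.

Theorem 3.5 answers (P1): if $A$ is monotone and Lipschitz on $C$, some $k$-sparse point has gap $O(k^{-1/2})$. Under the hypothesis of the preceding paragraph, Theorem 4.4 gives an expected dual gap $O(N^{-(1+\nu)/2}+k^{-\nu})$ after $N$ steps. The first term is the rate of mirror prox with unrestricted evaluations [20]. Theorem 4.5 gives strong convergence in mean square for Lipschitz operators in uniformly smooth spaces. Section 5 shows that the dependence on $k$ is optimal in $\ell_p$ for $p\le1+\nu$ and, when $\nu=1$, in every infinite-dimensional space of our class.

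## 2. Preliminaries

Let $E$ be smooth and 2-uniformly convex. Then $E$ is reflexive and its normalized duality mapping $J:E\to E^*$ is a bijection. If $E$ is uniformly smooth, $J$ is uniformly continuous on bounded sets. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
It satisfies
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle , \tag{2.1}$$
and there is a constant $c_1\in(0,1]$ such that
$$\phi(x,y)\ge c_1\|x-y\|^2,\qquad\forall x,y\in E \tag{2.2}$$
(see [17, Lemma 2.8]). This constant is inherited by closed subspaces. In $L^p$ and in the Schatten class $S_p$, $1<p\le2$, one may take $c_1=p-1$ [4]. Adding (2.2) for $(x,y)$ and for $(y,x)$ gives
$$\langle x-y,Jx-Jy\rangle\ge c_1\|x-y\|^2 . \tag{2.3}$$
In particular, $J^{-1}$ is $c_1^{-1}$-Lipschitz.

**Lemma 2.1** ([1]). *Let $K\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Kx$ on $K$. It is the only $z\in K$ with $\langle v-z,Jx-Jz\rangle\le0$ for all $v\in K$.*

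**Lemma 2.2** ([12]; see also [17, Lemma 2.7]). *Let $C$ be nonempty, bounded, closed and convex, and let $A:C\to E^*$ be monotone and continuous. Then $VI(C,A)$ is nonempty, closed and convex, and it equals $\{x\in C:G(x)=0\}$.*

**Lemma 2.3** ([17, (3.9)]). *If $\alpha\in[0,1]$ and $x=J^{-1}(\alpha Jx_0+(1-\alpha)Jw)$, then for every $u\in E$,*
$$\phi(u,x)\le(1-\alpha)\phi(u,w)+2\alpha\langle x-u,Jx_0-Ju\rangle .$$

**Lemma 2.4** ([26]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ for large $n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. If $\eta\ge0$ and $\limsup t_n\le\eta$, then $\limsup s_n\le\eta$.*

The usual statement has $\eta=0$; the general case follows by applying it to $(s_n-\eta)_+$.

**Lemma 2.5** ([9, 23]). *Let $E$ be infinite-dimensional and uniformly convex. There is $\kappa$ such that for every $d$ there are linear maps $i:\ell_2^d\to E$ and $P:E\to\ell_2^d$ with $Pi=I$, $\|i\|\le1$ and $\|P\|\le\kappa$.*

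The next lemma is also well known. We include the proof to fix the constant.

**Lemma 2.6.** *Let $E$ be separable. Bounded martingale differences $d_1,\dots,d_m$ with values in $E^*$ satisfy*
$$\mathbb E\Big\|\sum_id_i\Big\|^2\le c_1^{-1}\sum_i\mathbb E\|d_i\|^2 .$$

*Proof.* Let $f,h\in E^*$ and $y=J^{-1}f$. By (2.2), for every $x\in E$,
$$2\langle x,f+h\rangle-\|x\|^2\le\|f\|^2+2\langle y,h\rangle+2\|x-y\|\|h\|-c_1\|x-y\|^2 .$$
Taking the supremum over $x$ gives $\|f+h\|^2\le\|f\|^2+2\langle J^{-1}f,h\rangle+c_1^{-1}\|h\|^2$. Apply this with $f=d_1+\dots+d_{i-1}$ and $h=d_i$. The middle term has mean zero, and the result follows by induction. □

## 3. A sampling inequality for monotone operators

The following conditions are in force in Sections 3 and 4.

- (C1) $E$ is separable, smooth and 2-uniformly convex, with $c_1$ as in (2.2).
- (C2) $V\subset E$ is a bounded Borel set, $C$ is its closed convex hull, and $D=\operatorname{diam}C>0$.
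- (C3) $A:C\to E^*$ is monotone and $\nu$-Hölder with constant $H>0$. If $\nu=1$, we write $L=H$.

Where stated, we also assume one of the following.

- (D1) $A$ is defined, monotone and $\nu$-Hölder with constant $H$ on $\{x\in E:\operatorname{dist}(x,C)\le D\}$.
- (D2) $\nu=1$, and $C-C$ contains the ball of radius $\rho>0$ about the origin.

Put $\gamma=\nu^2/(1+\nu)$, so that $\gamma\le1/2$ with equality only for $\nu=1$. Define
$$K=\begin{cases}3&\text{under (D1) with }\nu=1,\\ 2+4\,(1-2^{\gamma-1/2})^{-1}&\text{under (D1) with }\nu<1,\\ 1+4D/\rho&\text{under (D2)}.\end{cases}$$
In this section, $X_1,\dots,X_k$ are independent, identically distributed random vectors in $C$ with mean $x$, and $Y=(X_1+\dots+X_k)/k$.

**Lemma 3.1.** *We have $\mathbb E\langle Y-x,AY\rangle\le HD^{1+\nu}k^{-\nu}$.*

*Proof.* Let $Y'\in C$ be obtained from $Y$ by replacing $X_1$ with $x$. Then $Y'$ is independent of $X_1$, and $\|Y-Y'\|\le D/k$. By symmetry,
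$$\mathbb E\langle Y-x,AY\rangle=\mathbb E\langle X_1-x,AY\rangle=\mathbb E\langle X_1-x,AY-AY'\rangle\le D\cdot H(D/k)^\nu .\qquad\square$$

The next lemma says that $A$ nearly commutes with any average along which its monotonicity inequality is nearly an equality. For $\nu=1$ it combines the transportation formula for enlargements [7] with an estimate of Monteiro and Svaiter [19].

**Lemma 3.2.** *Assume (D1). Let $Z$ be a random vector in $C$ with mean $z$, and put $e=\mathbb E\langle Z-z,AZ\rangle$. Then $e\ge0$ and*
$$\|\mathbb EAZ-Az\|\le2H^{1/(1+\nu)}e^{\nu/(1+\nu)} .$$

*Proof.* Since $e=\mathbb E\langle Z-z,AZ-Az\rangle$, we have $0\le e\le HD^{1+\nu}$. For $\|h\|=1$ and $0<t\le D$, monotonicity gives
$$0\le\mathbb E\langle Z-z-th,AZ-A(z+th)\rangle=e-t\langle h,\mathbb EAZ-A(z+th)\rangle .$$
Hence $\langle h,\mathbb EAZ-Az\rangle\le e/t+Ht^\nu$. Take $t=(e/H)^{1/(1+\nu)}$ if $e>0$, and let $t\to0$ if $e=0$. □

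For Lipschitz operators we can work inside $C$.

**Lemma 3.3.** *Let $\nu=1$. Then*
$$\mathbb E\|AY-\mathbb EAY\|^2\le\frac{L^2D^2}{c_1k}, \tag{3.1}$$
$$|\langle v-x,\mathbb EAY-Ax\rangle|\le\frac{2LD^2}{\sqrt k},\qquad\forall v\in C. \tag{3.2}$$

*Proof.* Changing one $X_i$ changes $AY$ by at most $LD/k$. So the differences of the martingale $\mathbb E[AY\mid X_1,\dots,X_i]$ have norm at most $LD/k$, and (3.1) follows from Lemma 2.6.

Put $w=v-x$ and $t=k^{-1/2}$. Since $x+tw\in C$, monotonicity and Lemma 3.1 give
$$0\le\mathbb E\langle Y-x-tw,AY-A(x+tw)\rangle\le LD^2/k-t\langle w,\mathbb EAY-A(x+tw)\rangle .$$
Thus $\langle w,\mathbb EAY-Ax\rangle\le LD^2/(kt)+LtD^2=2LD^2/\sqrt k$.

For the other direction, put $Y_t=(1-t)Y+tv$. This is an average of $k$ independent, identically distributed vectors in $C$ with mean $x+tw$. By monotonicity and Lemma 3.1,
$$0\le\mathbb E\langle Y_t-x,AY_t-Ax\rangle\le LD^2/k+t\langle w,\mathbb EAY_t-Ax\rangle .$$
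Since $\|Y_t-Y\|\le tD$, we obtain $\langle w,\mathbb EAY-Ax\rangle\ge-LD^2/(kt)-LtD^2=-2LD^2/\sqrt k$. □

**Theorem 3.4.** *Assume (D1) or (D2). If $\nu<1$, let $k$ be a power of $2$. Then*
$$\big(\mathbb E\|AY-Ax\|^2\big)^{1/2}\le\frac{K}{\sqrt{c_1}}\,HD^\nu k^{-\nu^2/(1+\nu)} . \tag{3.3}$$

*Proof.* Under (D2), inequality (3.2) gives $|\langle v-v',\mathbb EAY-Ax\rangle|\le4LD^2/\sqrt k$ for all $v,v'\in C$. Hence $\|\mathbb EAY-Ax\|\le4LD^2/(\rho\sqrt k)$, and (3.3) follows from (3.1).

Under (D1), Lemmas 3.1 and 3.2 give
$$\|\mathbb EAY-Ax\|\le2HD^\nu k^{-\gamma}. \tag{3.4}$$
If $\nu=1$, we conclude again by (3.1).

Now let $\nu<1$. For $m=1,2,4,\dots,k$, split $\{1,\dots,k\}$ into $k/m$ consecutive blocks of size $m$. Let $Y_I$ be the average of the $X_i$ over a block $I$. Put $\Delta_{\{i\}}=AX_i-Ax$. For a block $I$ of size $m\ge2$ with halves $I'$ and $I''$, put
$$\Delta_I=AY_I-\tfrac12(AY_{I'}+AY_{I''}).$$
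Telescoping over the block sizes gives
$$AY-Ax=\sum_m\frac mk\sum_{|I|=m}\Delta_I . \tag{3.5}$$

Fix the samples and apply Lemma 3.2 to the uniform distribution on the two points $Y_{I'},Y_{I''}$. This yields
$$\|\Delta_I\|\le2H^{1/(1+\nu)}e_I^{\nu/(1+\nu)},\qquad e_I=\tfrac14\langle Y_{I'}-Y_{I''},AY_{I'}-AY_{I''}\rangle\ge0 .$$
The two halves are independent and have the same law. So Lemma 3.1 gives
$$\mathbb Ee_I=\tfrac12\mathbb E\langle Y_{I'}-x,AY_{I'}\rangle\le\tfrac12HD^{1+\nu}(m/2)^{-\nu}\le HD^{1+\nu}m^{-\nu}.$$
Because $2\nu/(1+\nu)\le1$, Jensen's inequality implies
$$\big(\mathbb E\|\Delta_I\|^2\big)^{1/2}\le2HD^\nu m^{-\gamma}.$$
This bound also holds for $m=1$. Centering $\Delta_I$ at most doubles it.

For fixed $m$, the vectors $\Delta_I$ are independent. By Lemma 2.6,
$$\Big(\mathbb E\Big\|\frac mk\sum_{|I|=m}(\Delta_I-\mathbb E\Delta_I)\Big\|^2\Big)^{1/2}\le\frac{4HD^\nu}{\sqrt{c_1}}\Big(\frac mk\Big)^{1/2}m^{-\gamma}=\frac{4HD^\nu k^{-\gamma}}{\sqrt{c_1}}\Big(\frac mk\Big)^{1/2-\gamma}.$$
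Since $\gamma<1/2$, the sum of $(m/k)^{1/2-\gamma}$ over $m$ is at most $(1-2^{\gamma-1/2})^{-1}$. By (3.5), this bounds the $L^2$ norm of $AY-\mathbb EAY$. Adding (3.4) proves (3.3). □

**Theorem 3.5.** *Let $k\ge1$.*

1. *If $\nu=1$, then $\mathbb E\Gamma(Y)\le\Gamma(x)+4LD^2/\sqrt{c_1k}$. Moreover, some average $y$ of $k$ points of $V$ satisfies $\Gamma(y)\le5LD^2/\sqrt{c_1k}$.*
2. *If (D1) holds and $k$ is a power of $2$, some average $y$ of $k$ points of $V$ satisfies $\Gamma(y)\le2Kc_1^{-1/2}HD^{1+\nu}k^{-\gamma}$.*

*Proof.* For $v\in C$, write
$$\langle Y-v,AY\rangle=\langle Y-x,AY\rangle+\langle x-v,AY-\mathbb EAY\rangle+\langle x-v,\mathbb EAY-Ax\rangle+\langle x-v,Ax\rangle .$$
Take the supremum over $v$ and then the expectation. If $\nu=1$, Lemmas 3.1 and 3.3 give
$$\mathbb E\Gamma(Y)\le\frac{LD^2}k+\frac{LD^2}{\sqrt{c_1k}}+\frac{2LD^2}{\sqrt k}+\Gamma(x),$$
which proves the first inequality.

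For general $\nu$ we use $\Gamma(Y)\le D\|AY-Ax\|+\langle Y-x,Ax\rangle+\Gamma(x)$. Under (D1), Theorem 3.4 then gives $\mathbb E\Gamma(Y)\le\Gamma(x)+Kc_1^{-1/2}HD^{1+\nu}k^{-\gamma}$.

The function $\Gamma$ is continuous on $C$ and vanishes somewhere, by Lemma 2.2. So there are finite convex combinations $x$ of points of $V$ with $\Gamma(x)$ arbitrarily small. Sample the $X_i$ according to the weights of such a combination, and choose an outcome with $\Gamma(Y)\le\mathbb E\Gamma(Y)$. □

**Remark 3.6.** Theorem 3.4 fails without monotonicity. Let $C$ be the simplex in $\ell_p^d$, $d\ge2k$, and let $u$ be its barycenter. A $k$-sparse point $y$ exceeds $u$ by total mass at least $1/2$ on its support, so $\|y-u\|_p\ge\frac12k^{-(1-1/p)}$. For a unit functional $f$, the mapping $Ax=\|x-u\|_p^\nu f$ is $\nu$-Hölder with constant $1$. It violates (3.3) for large $k$ whenever $p<1+\nu$.

**Remark 3.7.** For Lipschitz gradient fields on simplices, estimates like those of Lemmas 3.1 and 3.3 appear in [10]. On a finite simplex, sparse approximate solutions for Lipschitz operators can also be obtained without monotonicity from the purification argument of Azrieli and Shmaya [3]. That argument starts from a Nash equilibrium of an auxiliary $k$-player game. Theorem 3.5(1) allows any bounded $V$, and it shows that any approximate solution can be sampled directly.

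## 4. The sparse subgradient extragradient algorithm

In this section we add one condition.

- (C4) There is a Markov kernel $y\mapsto\mu_y$ from $C$ to $V$ such that $\mu_y$ has mean $y$.

A *$k$-sample* of $y$ is the average of $k$ independent draws from $\mu_y$. On the simplex, $\mu_y$ selects the $i$-th vertex with probability $y_i$. For density matrices, it selects an eigenprojection of rank one with probability equal to its eigenvalue.

The iterates $x_n$ of (1.2) may leave $C$, and then they cannot be sampled. We therefore reuse the previous value of the operator, following Popov [24] and Malitsky and Semenov [18].

**Algorithm 4.1.** *Choose $x_0\in E$, $\lambda>0$, numbers $\alpha_n\in[0,1]$ and positive integers $k_n$. Put $x_1=w_0=x_0$ and $y_0=\Pi_Cx_0$. Let $z_0$ be a $k_0$-sample of $y_0$, and put $g_0=Az_0$. For $n\ge1$, define*
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda g_{n-1}),\\ z_n=\text{a fresh }k_n\text{-sample of }y_n,\qquad g_n=Az_n,\\ T_n=\{w\in E:\langle w-y_n,Jx_n-\lambda g_{n-1}-Jy_n\rangle\le0\},\\ w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda g_n),\\ x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n).\end{cases}\tag{4.1}$$

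**Remark 4.2.** By Lemma 2.1, $C\subset T_n$. A step uses one projection onto $C$, one projection onto a half-space (or onto $E$), and one value of $A$. That value is taken at a $k_n$-sparse point.

We use the notation
$$a_n=\|y_n-x_n\|^2,\quad b_n=\|w_n-y_n\|^2,\quad e_n=\langle z_n-y_n,g_n\rangle,\quad \xi_n=\|g_n-Ay_n\| .$$
The point $y_n$ is determined before $z_n$ is drawn. So Lemma 3.1 and, when its hypotheses hold, Theorem 3.4 apply conditionally on the past. They give
$$\mathbb Ee_n\le HD^{1+\nu}k_n^{-\nu},\qquad\mathbb E\xi_n^2\le K^2c_1^{-1}H^2D^{2\nu}k_n^{-2\gamma}. \tag{4.2}$$
We also have
$$\|g_n-g_{n-1}\|^2\le3\big(\xi_n^2+\xi_{n-1}^2+H^2\|y_n-y_{n-1}\|^{2\nu}\big). \tag{4.3}$$

**Lemma 4.3.** *For every outcome, every $n\ge1$ and every $v\in C$,*
$$2\lambda\langle z_n-v,g_n\rangle\le\phi(v,x_n)-\phi(v,w_n)-c_1a_n-\frac{c_1}2b_n+\frac{2\lambda^2}{c_1}\|g_n-g_{n-1}\|^2+2\lambda e_n . \tag{4.4}$$
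*Moreover, $\{x_n\}$ and $\{w_n\}$ are bounded by a nonrandom constant.*

*Proof.* By Lemma 2.1 and $C\subset T_n$,
$$\langle v-w_n,Jx_n-\lambda g_n-Jw_n\rangle\le0 . \tag{4.5}$$
Together with (2.1), this gives
$$\phi(v,w_n)\le\phi(v,x_n)-\phi(w_n,x_n)+2\lambda\langle v-w_n,g_n\rangle .$$
Since $w_n\in T_n$, another use of (2.1) gives
$$\phi(w_n,x_n)\ge\phi(w_n,y_n)+\phi(y_n,x_n)-2\lambda\langle w_n-y_n,g_{n-1}\rangle .$$
Combining these inequalities with (2.2), we get
$$2\lambda\langle y_n-v,g_n\rangle\le\phi(v,x_n)-\phi(v,w_n)-c_1a_n-c_1b_n+2\lambda\langle y_n-w_n,g_n-g_{n-1}\rangle .$$
The last term is at most $\frac{c_1}2b_n+\frac{2\lambda^2}{c_1}\|g_n-g_{n-1}\|^2$. Adding $2\lambda e_n$ to both sides proves (4.4).

Next, add (4.5) with $v=y_n$ to the inequality expressing $w_n\in T_n$. By (2.3),
$$c_1\|w_n-y_n\|\le\lambda\|g_n-g_{n-1}\|\le\lambda HD^\nu .$$
So $\{w_n\}$ is bounded. Finally, $\|x_{n+1}\|\le\max\{\|x_0\|,\|w_n\|\}$. □

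Define
$$\bar z_N=\frac1N\sum_{n=1}^Nz_n,\qquad r_N=\sup_{v\in C}\frac1N\sum_{n=1}^N\langle z_n-v,Az_n\rangle .$$
By monotonicity, $G(\bar z_N)\le r_N$. If $A$ is the operator of a convex–concave game, the gradient inequality shows that $r_N$ also bounds the duality gap of $\bar z_N$.

**Theorem 4.4.** *Assume (C1)–(C4). Let $x_0\in C$, $\alpha_n=0$, $k_n=k$, and put $R^2=\sup_{v\in C}\phi(v,x_0)$.*

1. *Assume (D1) or (D2), and let $k$ be a power of $2$ if $\nu<1$. Put*
$$\delta=\max\Big\{\frac R{\sqrt{c_1N}},\ \Big(\frac{K^2}{c_1}\Big)^{\frac1{2\nu}}Dk^{-\frac\nu{1+\nu}}\Big\},\qquad\lambda=\frac{c_1\delta^{1-\nu}}{5H}.$$
*Then*
$$\mathbb EG(\bar z_N)\le\mathbb Er_N\le6H\Big[\Big(\frac{R^2}{c_1N}\Big)^{\frac{1+\nu}2}+\Big(\frac{K^2}{c_1}\Big)^{\frac{1+\nu}{2\nu}}\frac{D^{1+\nu}}{k^\nu}\Big]. \tag{4.6}$$
2. *Without (D1) or (D2), the choice $\lambda=R\sqrt{c_1/(2N)}/(HD^\nu)$ gives*
$$\mathbb EG(\bar z_N)\le\mathbb Er_N\le\frac{\sqrt2\,RHD^\nu}{\sqrt{c_1N}}+\frac{HD^{1+\nu}}{k^\nu}.$$

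*Proof.* Here $x_{n+1}=w_n$ and $b_0=0$. Sum (4.4) over $n$ and take the supremum over $v$. We obtain
$$2\lambda Nr_N\le R^2+\sum_{n=1}^N\Big(2\lambda e_n+\frac{2\lambda^2}{c_1}\|g_n-g_{n-1}\|^2-c_1a_n-\frac{c_1}2b_n\Big). \tag{4.7}$$
Part (2) follows from $\|g_n-g_{n-1}\|\le HD^\nu$ and the first inequality in (4.2).

For part (1), note that $s^{2\nu}\le\delta^{2\nu-2}s^2+\delta^{2\nu}$ for all $s\ge0$, and that $\|y_n-y_{n-1}\|^2\le2a_n+2b_{n-1}$. By (4.3) and the choice of $\lambda$,
$$\frac{2\lambda^2}{c_1}\|g_n-g_{n-1}\|^2\le\frac{12c_1}{25}(a_n+b_{n-1})+\frac{6\lambda^2}{c_1}\big(\xi_n^2+\xi_{n-1}^2+H^2\delta^{2\nu}\big).$$
After summation, the first term on the right is absorbed by the negative terms of (4.7).

By (4.2) and the choice of $\delta$, we have $\mathbb Ee_n\le H\delta^{1+\nu}$ and $\mathbb E\xi_n^2\le H^2\delta^{2\nu}$. Therefore
$$\mathbb Er_N\le\frac{R^2}{2\lambda N}+H\delta^{1+\nu}+\frac{9\lambda}{c_1}H^2\delta^{2\nu}\le\Big(\frac52+1+\frac95\Big)H\delta^{1+\nu}.$$
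This proves (4.6). □

We may translate the problem so that $x_0=0\in C$, and then $R\le D$. For $\nu=1$ the step size is $c_1/(5L)$, and (4.6) becomes
$$\mathbb EG(\bar z_N)\le\frac{6LD^2}{c_1}\Big(\frac1N+\frac{K^2}k\Big). \tag{4.8}$$
The output $\bar z_N$ is an average of $Nk$ points of $V$.

We now restore the Halpern step.

**Theorem 4.5.** *Assume (C1)–(C4) with $\nu=1$, and either (D1) or (D2). Let $E$ be uniformly smooth, let $x_0\in E$, and let $0<\lambda\le c_1/(12L)$. Suppose that*
$$\alpha_n\in(0,\tfrac12],\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\alpha_nk_n\to\infty .$$
*Then $\mathbb E\|x_n-\Pi_{VI(C,A)}x_0\|^2\to0$.*

*Proof.* Put $u=\Pi_{VI(C,A)}x_0$ and $\theta=18\lambda^2L^2/c_1$, so that $\theta\le c_1/8$. Define
$$\Phi_n=\mathbb E\Big[\phi(u,x_n)+\theta\big(b_{n-1}+\|x_n-w_{n-1}\|^2\big)+\frac{6\lambda^2}{c_1}\xi_{n-1}^2\Big],$$
$$d_n=\mathbb E(a_n+b_n),\qquad\beta_n=2\,\mathbb E\langle x_{n+1}-u,Jx_0-Ju\rangle .$$
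By Lemma 4.3, $\{\beta_n\}$ is bounded. Since $J^{-1}$ is Lipschitz, $\|x_{n+1}-w_n\|=O(\alpha_n)$ uniformly over outcomes.

*Step 1: a recursion.* Monotonicity gives $\langle z_n-u,g_n\rangle\ge0$. Also,
$$\|y_n-y_{n-1}\|^2\le3\big(a_n+\|x_n-w_{n-1}\|^2+b_{n-1}\big).$$
Hence (4.2), (4.3) and (4.4) with $v=u$ imply
$$\mathbb E\phi(u,w_n)\le\Phi_n-\frac{c_1}2d_n+O(1/k_n).$$
Apply Lemma 2.3 and use $1-\alpha_n\ge1/2$. The remaining terms of $\Phi_{n+1}$ add at most $\theta d_n+O(\alpha_n^2+1/k_n)$. Since $1/k_n=o(\alpha_n)$, we get
$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n-\frac{c_1}8d_n+\alpha_n\big(\beta_n+o(1)\big). \tag{4.9}$$

*Step 2: if $d_{n_j}\to0$ along a subsequence, then $\limsup_j\beta_{n_j}\le0$.* For $v\in C$ we have $\langle y_n-v,Av\rangle\le D\xi_n+\langle y_n-v,g_n\rangle$. By (4.5) and boundedness, there is a constant $M$ with
$$G(y_n)\le D\xi_n+M\|y_n-w_n\|+M\|Jx_n-Jw_n\| .$$
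Since $J$ is uniformly continuous on bounded sets and $k_n\to\infty$, it follows that $G(y_{n_j})\to0$ in probability.

For each $\eta>0$ there is $\eta'>0$ such that
$$y\in C,\ G(y)\le\eta'\quad\Longrightarrow\quad\langle y-u,Jx_0-Ju\rangle\le\eta .$$
Otherwise, weak compactness of $C$ and weak lower semicontinuity of $G$ would give $y\in C$ with $G(y)=0$ and $\langle y-u,Jx_0-Ju\rangle\ge\eta$. This would contradict Lemmas 2.2 and 2.1.

Also $\|x_{n_j+1}-y_{n_j}\|\to0$ in probability. All these variables are uniformly bounded, so the assertion of Step 2 follows.

*Step 3: conclusion.* Fix $\eta>0$. By Step 2, there is $\tau>0$ such that every large $n$ satisfies $\beta_n\le\eta$ or $d_n\ge\tau$. In the second case, $\alpha_n\beta_n\le c_1d_n/8$ once $n$ is large. In both cases, (4.9) gives
$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n\big(\eta+o(1)\big).$$
By Lemma 2.4, $\limsup\Phi_n\le\eta$. As $\eta$ is arbitrary, $\Phi_n\to0$, and (2.2) completes the proof. □

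Although $\ell_1^d$ and the trace norm do not satisfy (C1), they are covered at a logarithmic cost.

**Corollary 4.6.** *Let $d\ge3$. Let $C$ be the probability simplex in $\mathbb R^d$ with the $\ell_1$ norm, or the set of real $d\times d$ density matrices with the trace norm. Let $A$ be monotone on $C$ and $L$-Lipschitz on $C$ from this norm to its dual. Call a point $k$-sparse if it has at most $k$ nonzero entries, or rank at most $k$, respectively. There is an absolute constant $K_0$ with the following properties.*

1. *Some $k$-sparse point $y\in C$ has $\Gamma(y)\le K_0L\sqrt{(\ln d)/k}$.*
2. *With $N+1$ evaluations of $A$, all at $k$-sparse points, Algorithm 4.1 produces $\bar z_N$ with $\mathbb EG(\bar z_N)\le K_0L(\ln d)(1/N+1/k)$.*

*Proof.* Let $V$ be the set of vertices, or of projections of rank one. Translate the barycenter of $C$ to $x_0=0$. Let $E$ be the space of vectors with sum zero, or of symmetric matrices with trace zero. Give it the $\ell_p$ or $S_p$ norm with $p=1+1/\ln d$. Then $c_1=1/\ln d$ and $\|h\|_p\le\|h\|_1\le\mathrm e\|h\|_p$. So $D\le2$, and $A$ is $\mathrm e^2L$-Lipschitz as a mapping into $E^*$.

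If $h\in E$ and $\|h\|_1\le2$, its positive and negative parts have the same mass, which is at most $1$. Adding the same multiple of the barycenter to both parts shows that $h\in C-C$. Thus (D2) holds with $\rho=2/\mathrm e$. Apply Theorem 3.5(1) and (4.8). □

**Remark 4.7.** The estimate $g_n$ is biased. For $\nu=1$, our bound on the bias has order $k^{-1/2}$, and the analyses of biased oracles in [10, 13] add a term of that order to the gap. In Theorem 4.4, monotonicity is applied at the sampled point $z_n$ instead of at $y_n$. The sampling error then enters only through $e_n$ and $\xi_n^2$, whose means are $O(1/k)$. This is why $k=O(1/\varepsilon)$ suffices without second-order smoothness.

**Remark 4.8.** In $L^p$, $1<p<2$, one could bound $e_n$ and $\xi_n$ through $\|z_n-y_n\|$. For $\nu=1$ this would lead to $k$ of order $\varepsilon^{-p/(2p-2)}$, and the exponent tends to infinity as $p\to1$. In (4.8) the exponent is $1$ for every $p$.

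## 5. Lower bounds

A *$k$-sparse method* is any adaptive, possibly randomized procedure that receives information about $A$ only through its values at $k$-sparse points. It knows $V$ and $C$, may use any finite number of evaluations, and may return any point of $C$.

**Theorem 5.1.** *Let $0<\nu\le1$, $1\le p\le1+\nu$ and $k\ge1$. Put $M=\lceil4^{(1+\nu)/\nu}k\rceil$, let $E=\ell_p^{2M}$, and let $V$ be the set of unit coordinate vectors. There are monotone operators $A_+,A_-:E\to E^*$, both $\nu$-Hölder with constant $4$, such that every $k$-sparse method has expected dual gap at least $k^{-\nu}/12288$ for one of them.*

*Proof.* Put $r=1+\nu$ and $\sigma=M^{-\nu/r}$. Split the coordinates into two sets $I_+,I_-$ of size $M$. Let $u_\pm$ be the uniform probability vector on $I_\pm$, so that $\|u_\pm\|_r=\sigma$. Define
$$Q_\pm=\Big\{z:\ \|z\|_r\le\sigma,\ \sum_{i\in I_\mp}z_i\le\tfrac14\Big\}.$$
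Then $u_\pm\in Q_\pm$. Let $P_\pm$ be the nearest point mapping onto $Q_\pm$ in the $\ell_r$ norm. Put
$$f_\pm(x)=\tfrac1r\|x-P_\pm x\|_r^r,\qquad A_\pm x=j(x-P_\pm x),\qquad j(s)_i=|s_i|^\nu\operatorname{sgn}s_i .$$

*Regularity.* We omit the signs. Optimality of $Px$ gives
$$\langle z-Px,Ax\rangle\le0,\qquad\forall z\in Q. \tag{5.1}$$
The scalar function $|s|^\nu\operatorname{sgn}s$ is increasing and $\nu$-Hölder with constant $2^{1-\nu}$. Hence
$$0\le f(x+h)-f(x)-\langle h,Ax\rangle\le\frac{2^{1-\nu}}r\|h\|_r^r . \tag{5.2}$$
Here the lower bound uses convexity of $\|\cdot\|_r^r$ and (5.1). The upper bound uses $Px$ as a competitor for $P(x+h)$.

The lower bound in (5.2) shows that $A$ is monotone. If $\|h\|_r=\|y-x\|_r$, then (5.2) gives
$$\langle h,Ay-Ax\rangle\le f(y+h)-f(y)-\langle h,Ax\rangle\le\frac{2^{1-\nu}}r\|y+h-x\|_r^r\le4\|h\|_r^r .$$
So $A$ is $\nu$-Hölder with constant $4$ from $\ell_r$ to its dual. Since $p\le r$, the same holds from $\ell_p$ to its dual.

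*The operators agree at $k$-sparse points.* If $x\in C$ is $k$-sparse, then $\|x\|_r\ge k^{-\nu/r}\ge4\sigma$. The nearest point to $x$ in the ball $\{\|z\|_r\le\sigma\}$ is $\sigma x/\|x\|_r$. Its coordinates are nonnegative and have sum at most $1/4$, so it belongs to $Q_+\cap Q_-$. Therefore $P_+x=P_-x$ and $A_+x=A_-x$.

*No point solves both problems.* Let $x\in C$. By symmetry, assume that $\sum_{i\in I_-}x_i\ge1/2$. The point $v=(3x+u_+)/4\in C$ has mass at least $3/8$ on $I_-$. By Hölder's inequality, $\|v-P_+v\|_r\ge\sigma/8$. Since $x-v=(v-u_+)/3$, inequality (5.1) gives
$$G_+(x)\ge\tfrac13\langle v-u_+,A_+v\rangle\ge\tfrac13\|v-P_+v\|_r^r\ge\frac{M^{-\nu}}{3\cdot8^r}\ge\frac{k^{-\nu}}{6144},$$
where $G_\pm$ denotes the dual gap for $A_\pm$ and we used $M\le2\cdot4^{r/\nu}k$. Thus $G_++G_-\ge k^{-\nu}/6144$ on $C$.

The output of a $k$-sparse method has the same distribution for $A_+$ and $A_-$. Taking expectations proves the theorem. □

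The sparsity of the solution is limited already by a standard bilinear example.

**Proposition 5.2.** *For every $m\ge1$ there are a bounded set $V$ in a Euclidean space, with $D\le\sqrt6$, and a monotone $1$-Lipschitz operator on that space such that every $m$-sparse point has dual gap at least $1/\sqrt{2m}$.*

*Proof.* Work in $\mathbb R^{2m}\times\mathbb R^{2m}$. Let $V$ consist of the pairs $(x,y)$ in which $x$ is a unit coordinate vector and $\|y\|_2\le1$. Let $u$ be the uniform probability vector, and put $A(x,y)=(y,u-x)$. Testing against the points $(u,b)$ with $\|b\|_2\le1$ gives $G(x,y)\ge\|x-u\|_2$. If $(x,y)$ is $m$-sparse, then
$$\|x-u\|_2^2=\|x\|_2^2-\frac1{2m}\ge\frac1{2m}.\qquad\square$$

**Corollary 5.3.** *Let $E$ be any infinite-dimensional space satisfying (C1). Consider bounded sets $V\subset E$ and monotone Lipschitz operators $A:E\to E^*$. There is $c_E>0$ such that, in the worst case over these data,*

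1. *every $k$-sparse method has expected dual gap at least $c_ELD^2/k$;*
2. *every $m$-sparse point has dual gap at least $c_ELD^2/\sqrt m$.*

*Proof.* Take the Euclidean examples of Theorem 5.1, with $\nu=1$ and $p=2$, and of Proposition 5.2. With $i$ and $P$ from Lemma 2.5, replace $V$ by $iV$ and $A$ by $P^*AP$. Monotonicity, sparsity and dual gaps are preserved. Diameters do not increase, and Lipschitz constants increase by a factor of at most $\kappa^2$. □

**Remark 5.4.** For $\nu=1$, Corollary 5.3 shows that the exponents of $k$ in Theorem 3.5(1) and in (4.8) are optimal. It also bounds the number of evaluations. If a method uses $k=O(1/\varepsilon)$ and returns a convex combination of its evaluation points, then it needs $\Omega(1/\varepsilon)$ evaluations. Even with unrestricted evaluations, the order $1/N$ is optimal for deterministic methods in Hilbert spaces [21].

## 6. Conclusions

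In a 2-uniformly convex space, a monotone operator can be much less sensitive to sampling than its modulus of continuity suggests. Under (C1)–(C4) and either (D1) or (D2), the subgradient extragradient method therefore keeps its rate when the operator is evaluated only at averages of $O(\varepsilon^{-1/\nu})$ points of $V$. This sparsity is necessary in $\ell_p$ for $p\le1+\nu$. For Lipschitz operators it is necessary in every infinite-dimensional space of the class, the sparsity of the output is also optimal, and the Halpern version converges strongly in mean square if the space is uniformly smooth.

Two questions remain open. For $\nu<1$ we have not determined the least number of points of $V$ in an $\varepsilon$-solution. We also do not know whether the rate (4.6) holds without (D1) or (D2).
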